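# SVM on spline derivatives of non-differentiable curves: the exact conditions for universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Villa and Rossi proved a consistency theorem for a Support Vector Machine (SVM) trained on the $m$-th derivatives of smoothing splines. It assumes that the curves have $m$ derivatives, and the sample size $n$ tends to infinity before the grid is refined. We remove both restrictions. For curves of any Hölder or Sobolev regularity $r<m$, including merely continuous curves, we characterize the quasi-uniform grids, smoothing parameters and bounded cost parameters for which the Gaussian SVM is universally consistent. The convergence is almost sure and requires no moment assumption. For example, with cubic splines, fine grids and a constant cost, consistency for all continuous curves holds exactly when the smoothing parameter is at least of order $(\log n)^{-5/2}$.

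## Introduction

Differentiation is a common first step in the classification of curves, because shape often separates classes better than level does. Since curves are recorded at finitely many points, what is differentiated in practice is a spline fitted to the records. This can be done whether or not the underlying curve has derivatives, and a finite record cannot tell which is the case.

The theory of the method has been developed for smooth curves. Villa and Rossi treated interpolating splines in [11] and smoothing splines in [12, Theorem 2]. Rossi and Villa-Vialaneix [7] extended the latter result to every consistent multivariate rule. These theorems assume that the curves lie in the Sobolev space $\mathcal H^m$, where $m$ is the order of differentiation. They also concern an iterated limit, and so do not say which grids and smoothing parameters may be used with $n$ curves. For other classifiers, Carroll, Delaigle and Hall [2] showed that the right amount of smoothing for classification can be quite different from the right amount for curve estimation.

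We show here that the SVM on derivatives does not need differentiable curves, and we determine the exact cost of the missing smoothness. In $\mathcal H^m$, the grid and the smoothing parameter need not be related to $n$ at all. Below $\mathcal H^m$, the spline may retain only polylogarithmically many frequencies, and the threshold changes form when exactly half a derivative is missing.

Section 1 defines the classifier and reviews the known results. Section 2 states the theorems. Sufficiency is proved in Section 3 and necessity in Section 4.

## 1 SVM classifiers for sampled curves

### 1.1 Definition

Fix an integer $m\ge1$ and equip $\mathcal H^m=\mathcal H^m([0,1])$ with the norm
$$\|z\|_{\mathcal H^m}^2=\|z^{(m)}\|_2^2+\sum_{j=1}^m(B^jz)^2 .$$
The boundary conditions $B^j$ are continuous linear forms that do not all vanish on any nonzero polynomial of degree $<m$. This norm is equivalent to the usual one.

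Let $(X_i,Y_i)_{i\ge1}$ be independent copies of $(X,Y)$, where $X$ is a continuous curve and $Y\in\{-1,1\}$. At sample size $n$, all curves are observed on a deterministic grid $\tau_n\subset[0,1]$ with $d_n\to\infty$ points. Write $\langle x,y\rangle_n=d_n^{-1}\sum_{t\in\tau_n}x(t)y(t)$, with seminorm $\|\cdot\|_n$. The smoothing spline of $x$ is
$$A_nx=\arg\min_{z\in\mathcal H^m}\ \|x-z\|_n^2+\lambda_n\|z^{(m)}\|_2^2 .$$
For $\lambda_n=0$, $A_nx$ is the interpolant with least $\|z^{(m)}\|_2$. The linear map $A_n$ takes its values in the $d_n$-dimensional space $\mathcal S_n$ of natural splines.

Fix $\gamma>0$. Let $K(z,z')=\exp(-\gamma\|z-z'\|_{\mathcal H^m}^2)$, and let $\mathcal F$ be its reproducing kernel Hilbert space (RKHS) on $\mathcal S_n$. This kernel is the product of a Gaussian kernel on the derivatives and a Gaussian kernel on the boundary values, as in [12]. With $Z_i=A_nX_i$, let $(f_n,b_n)$ be any measurable minimizer over $\mathcal F\times\mathbb R$ of
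$$\|f\|_{\mathcal F}^2+C_n\sum_{i=1}^n\bigl(1-Y_i(f(Z_i)+b)\bigr)_+ .\tag{1}$$
The classifier is $\phi_n(x)=\operatorname{Sign}(f_n(A_nx)+b_n)$. Its misclassification probability given the sample is $L\phi_n$. The Bayes error $L^*$ is that of the fully observed curve $X$.

### 1.2 Known results on universal consistency

Write $\phi_{n,d}$ for a classifier built from $n$ curves on the $d$-th grid. Theorem 2 of [12] gives $\lim_d\lim_nL\phi_{n,d}=L^*$ for bounded curves in $\mathcal H^m$, nested grids and a smoothing parameter that vanishes slowly enough. Theorem 3 of [7] gives the same iterated limit, in expectation, for quasi-uniform grids and a vanishing smoothing parameter. It assumes $X\in\mathcal H^m$, and either nested grids or $\mathbb E\|X^{(m)}\|_2^2<\infty$.

When the inputs belong to a fixed Hilbert space, one can use the universality properties of the Gaussian kernel established in [3, 14]. Oracle inequalities for Hilbert-space inputs known only approximately are given, in the setting of distributional data, in [5]. These results do not cover $X\notin\mathcal H^m$: the inputs $A_nX$ then need not converge, or even stay bounded, in the metric of the kernel.

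## 2 Using derivatives to classify rough curves

### 2.1 Spaces of curves and grids

For $r\ge0$, let $\mathcal C^r$ be the closure of $C^\infty([0,1])$ in the Hölder norm of order $r$. For integer $r$ this is the usual space $C^r([0,1])$, so $\mathcal C^0$ contains all continuous curves. For $r>1/2$, let $\mathcal H^r$ be the Sobolev space of order $r$. All these spaces are separable Banach spaces of continuous functions.

The grids are *quasi-uniform* if, for some constant $Q\ge1$, the points of $\tau_n$ are at least $1/(Qd_n)$ apart and every closed subinterval of length $Q/d_n$ meets $\tau_n$. This is equivalent to Assumption 2 of [7].

### 2.2 The consistency threshold

Put
$$D_n=\min\bigl(d_n,\lambda_n^{-1/(2m)}\bigr),\qquad N_n=n\min(1,C_n),\qquad k_n=\min\bigl(d_n,\lceil\log N_n\rceil\bigr),$$
with $D_n=d_n$ if $\lambda_n=0$. Up to constants, $D_n$ is the number of frequencies that the spline retains.

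**Theorem 1** (Differentiation SVM for rough curves). *Suppose the following.*

**Assumption on the space of curves:** *$E=\mathcal C^r$ with $0\le r<m$, or $E=\mathcal H^r$ with $1/2<r<m$.*

**Assumption on the grids:** *they are quasi-uniform.*

**Assumptions on the parameters:** *$0\le\lambda_n\le1$ and $C_n>0$.*

*Say that condition* (T) *holds if $N_n\to\infty$ and*
$$\begin{cases}D_n^{2m}=O\bigl(k_n^{\,m+r+1/2}\,N_n^{1/k_n}\bigr)&\text{when } r<m-\tfrac12,\\[4pt] D_n^{2(m-r)}\log\bigl(eD_n^{1-2(m-r)}\bigr)=O(\log N_n)&\text{when } m-\tfrac12\le r<m.\end{cases}$$

*(a) If* (T) *holds and $(C_n)$ is bounded, then $L\phi_n\to L^*$ almost surely for every law on $E\times\{-1,1\}$.*

*(b) If* (T) *fails, there is a law, with $X$ in a compact subset of $E$, for which $L\phi_n$ does not converge to $L^*$ in probability. Here $(C_n)$ need not be bounded. When $r<m-1/2$, one can take $L^*=0$.*

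**Remark 1** (Explicit thresholds). Let $C_n$ be constant. If $d_n\ge n^\epsilon$ for some $\epsilon>0$, universal consistency on $E$ holds if and only if, for some $c>0$ and all large $n$,
$$\lambda_n\ge c\,(\log n)^{-(m+r+1/2)}\quad\text{when } r\le m-\tfrac12,$$
$$\lambda_n\ge c\Bigl(\frac{\log\log n}{\log n}\Bigr)^{m/(m-r)}\quad\text{when } m-\tfrac12<r<m.$$
For interpolating splines and $r<m-1/2$, it holds if and only if
$$(m-r-\tfrac12)\,d_n\log d_n\le\log n+O(d_n).$$
The critical grid size is therefore asymptotic to $\log n/\bigl((m-r-\frac12)\log\log n\bigr)$. Finally, a fixed $\lambda_n=\lambda\in(0,1]$ gives consistency for all continuous curves, however fast the grid is refined.

### 2.3 Smooth curves and other kernels

The same proof settles the smooth case, under a weaker assumption on the grids.

**Theorem 2** (Smooth curves). *Suppose the following.*

**Assumption on the grids:** *$\liminf_n|\tau_n\cap I|/d_n>0$ for every nonempty open interval $I\subset[0,1]$.*

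**Assumptions on the parameters:** *$0\le\lambda_n\le1$, and $(C_n)$ is positive and bounded.*

*Then $L\phi_n\to L^*$ almost surely for every law on $\mathcal H^m\times\{-1,1\}$ if and only if $nC_n\to\infty$.*

**Proposition 3** (Radial kernels). *If $C_n\to0$, the sufficiency parts of Theorems 1 and 2 hold for every kernel $\int\exp(-\gamma\|z-z'\|_{\mathcal H^m}^2)\,\pi(d\gamma)$, where $\pi$ is a probability measure on $(0,\infty)$.*

**Remark 2** (Scope). As in [12], the kernel is fixed and the sampled values are exact. We do not claim sufficiency in the joint limit for unbounded $C_n$. Nothing is lost for iterated limits, however. Step 1 of Section 3.4 shows, without using (T), that the Bayes error of the sampled values tends to $L^*$ for every continuous $X$. Hence any rule that is consistent on each fixed grid satisfies the iterated limit, whatever its kernel and cost.

## 3 Proofs of consistency

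We often omit the index $n$, which is always taken large. Put
$$\rho=m-r,\qquad p=m+r+\tfrac12,\qquad Z=A_nX.$$
Write $|z|^2=2\gamma\|z\|_{\mathcal H^m}^2$, with inner product $z\cdot z'$, so that $K(z,z')=e^{-|z-z'|^2/2}$. We also use $|\cdot|$ for Euclidean norms, and we normalize $\|\cdot\|_E$ so that $\|x\|_\infty\le\|x\|_E$.

Constants in $\lesssim$ and $\asymp$ depend only on the spaces, the kernel and the constants in the grid assumptions. A subscript indicates further dependence. The hinge risk is $R(g)=\mathbb E(1-Yg(Z))_+$, and $\hat R$ is its empirical version.

The main task is to construct a function in $\mathcal F$ that is bounded by one everywhere, is close to one on the image under $A_n$ of a small ball of $E$, and has squared norm $o(N_n)$. The global bound is what removes the need for moment assumptions.

### 3.1 Representing $X$

Let $(\psi_i)_{i\le d}$ be the Demmler–Reinsch basis of $\mathcal S_n$ [4]. It is orthonormal for $\langle\cdot,\cdot\rangle_n$, and $\int\psi_i^{(m)}\psi_j^{(m)}=\mu_i\delta_{ij}$ with $0=\mu_1=\dots=\mu_m<\mu_{m+1}\le\dots\le\mu_d$. Writing $x_i=\langle x,\psi_i\rangle_n$, we have
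$$A_nx=\sum_i\frac{x_i}{1+\lambda\mu_i}\psi_i,\qquad \sum_ix_i^2=\|x\|_n^2,\qquad\sum_i\mu_ix_i^2\le\|x^{(m)}\|_2^2.\tag{2}$$
The last inequality, valid for $x\in\mathcal H^m$, is the minimal property of the interpolating spline.

**Lemma 4.** *Under the grid assumption of Theorem 2, and in particular for quasi-uniform grids:*

*(i) $|z|^2\asymp\|z\|_n^2+\|z^{(m)}\|_2^2$ and $|A_nz|\lesssim|z|$ for $z\in\mathcal H^m$.*

*(ii) For $w\in\mathcal H^m$ there is $v_n(w)\in\mathcal S_n$ with $|v_n(w)|\lesssim|w|$ such that $\langle x,w\rangle_n=v_n(w)\cdot A_nx$ for all continuous $x$.*

*Proof.* (i) Sobolev embedding gives $\|z\|_n\lesssim|z|$. For the converse, fix $m$ disjoint nondegenerate closed intervals. If $P$ is a polynomial of degree $<m$, each of these intervals contains a grid point $t$ with $|P(t)|\lesssim\|P\|_n$. Lagrange interpolation then gives $|P|\lesssim\|P\|_n$. Apply this to the Taylor polynomial $P$ of $z$ at $0$, for which $|z-P|\lesssim\|z^{(m)}\|_2$. This proves the equivalence, and the bound on $A_n$ follows from (2).

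(ii) The Euler equation of the spline is
$$\langle x,w\rangle_n=\langle A_nx,w\rangle_n+\lambda\int(A_nx)^{(m)}w^{(m)}.$$
The right side is a linear form in $A_nx$ with norm $\lesssim|w|$. ∎

Put $\sigma(t)=t^m/(1+(t/D)^{2m})$ and $\omega_k=k^{-r-1/2}\sigma(k)$.

**Lemma 5.** *Under the assumptions of Theorem 1:*

*(i) The space $(\mathcal S_n,|\cdot|)$ has an orthonormal basis in which the coordinates $z_i$ of $A_nx$ satisfy, for all $x\in E$ and $k\ge1$,*
$$\sum_{i\ge k}z_i^2\lesssim D^{4m}\max(k,D)^{1-2p}\|x\|_E^2 .\tag{3}$$

*(ii) For $1\le k\le d$ there is a linear map $u\mapsto w_u$ from $\mathbb R^k$ to $C^\infty([0,1])$, with $\|w_u\|_E\lesssim\max_j|u_j|$, such that the singular values $\varsigma_1\le\dots\le\varsigma_k$ of $T:u\mapsto A_nw_u$ satisfy*
$$(i/k)^m\omega_k\lesssim\varsigma_i\lesssim D^mk^{-r-1/2}.\tag{4}$$

*Proof.* *Bumps.* Let $0\le\varphi\le1$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Taking every $\lfloor d/k\rfloor$-th grid point gives $k$ points $t_j$ at mutual distance at least $1/(2Qk)$. Set
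$$w_u(t)=k^{-r}\sum_{j=1}^ku_j\,\varphi\bigl(4Qk(t-t_j)\bigr).$$
The bumps have disjoint supports. Each equals one at $\gtrsim d/k$ grid points and is nonzero at $\lesssim d/k$ of them. Hence
$$\|w_u\|_n\asymp k^{-r-1/2}|u|,\qquad\|w_u^{(m)}\|_2\lesssim k^m\|w_u\|_n.\tag{5}$$
The interpolation inequality $\|w\|_E\lesssim\|w\|_\infty^{1-r/m}\|w\|_{C^m}^{r/m}$ gives the bound on $\|w_u\|_E$.

*Eigenvalues.* We recall the proof of the classical estimate $\mu_i\asymp i^{2m}$ for $i>m$ (see [10]). The upper bound follows from (2), (5) and the min–max principle.

For the lower bound, cut $[0,1]$ into $j=\lfloor(i-1)/m\rfloor$ equal intervals. Require $z,\dots,z^{(m-1)}$ to vanish at their left ends, which imposes at most $i-1$ conditions. Each interval $I$ contains $\lesssim d/j$ grid points, and $\sup_Iz^2\le j^{1-2m}\int_I(z^{(m)})^2$. Thus $\|z\|_n^2\lesssim j^{-2m}\|z^{(m)}\|_2^2$, and min–max gives $\mu_i\gtrsim i^{2m}$.

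Since $i\le d$, it follows that $1+\lambda\mu_i\asymp1+(i/D)^{2m}$. By Lemma 4,
$$|A_nx|^2\asymp\sum_i\sigma(i)^2x_i^2 .\tag{6}$$

*Proof of (i).* For $x\in E$ and $k\le d$ there is $y\in\mathcal H^m$ with
$$\|x-y\|_n+k^{-m}\|y^{(m)}\|_2\lesssim k^{-r}\|x\|_E.\tag{7}$$
To see this, extend $x$ to $\mathbb R$ with comparable norm. For $\mathcal C^r$, convolve at scale $1/k$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m$ vanish. Then (7) holds even in supremum norms.

For $\mathcal H^r$, let $y$ retain the Fourier frequencies of modulus at most $k$, which gives the bound on $y^{(m)}$. Separation of the grid points gives
$$\|g\|_n^2\lesssim\|g\|_2^2+d^{-1}\|g\|_2\|g'\|_2\qquad(g\in H^1(\mathbb R)).$$
The part of $x$ with frequencies between $2^jk$ and $2^{j+1}k$ therefore has empirical norm $\lesssim2^{j/2}(2^jk)^{-r}\|x\|_E$. These bounds are summable over $j\ge0$ because $r>1/2$, and (7) follows.

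Now (2), (7) and the lower bound on $\mu_k$ give $\sum_{i\ge k}x_i^2\lesssim k^{-2r}\|x\|_E^2$; for $k\le m$ this is trivial. Orthonormalize $\psi_1,\psi_2,\dots$ in this order for $|\cdot|$. By (6), applied to $\sum_{i\ge k}x_i\psi_i$,
$$\sum_{i\ge k}z_i^2\lesssim\sum_{i\ge k}\sigma(i)^2x_i^2\lesssim\|x\|_E^2\sum_{j\ge0}\sigma(2^jk)^2(2^jk)^{-2r}.$$
Up to constants, the terms increase geometrically until $2^jk$ reaches $D$, and then decrease geometrically. This proves (3).

*Proof of (ii).* The upper bound follows from (5), (6) and $\sigma\le D^m$. Let $x=w_u$. By (2), (5) and the eigenvalue estimate, at least half of $\sum_jx_j^2$ comes from indices $j\le ck$, for a constant $c\ge1$. For $i\le k$ and $i\le j\le ck$ we have $\sigma(j)\gtrsim(i/k)^m\sigma(k)$. Hence $|Tu|\gtrsim(i/k)^m\omega_k|u|$ on the subspace where $x_1=\dots=x_{i-1}=0$. This subspace has codimension at most $i-1$, so min–max completes the proof. ∎

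### 3.2 The Gaussian kernel on an ellipsoid

We use the complexification of $\mathcal F$, in which translations are isometries and taking real parts does not increase norms. On $\mathbb R^d$, its elements are the functions $f(z)=\int e^{\mathrm i\xi\cdot z}F(\xi)\,\mathsf g(d\xi)$, where $\mathsf g$ is the standard Gaussian measure, and $\|f\|_{\mathcal F}=\|F\|_{L^2(\mathsf g)}$.

Write $\mathsf e_v(z)=e^{\mathrm iv\cdot z}$. Gaussian integration gives
$$\bigl|\langle\mathsf e_vK(z,\cdot),\mathsf e_vK(z',\cdot)\rangle_{\mathcal F}\bigr|=e^{|v|^2}K(z,z').\tag{8}$$
In dimension one, for complex $\beta$ with $s=\operatorname{Re}(1/\beta)>1/2$, it also gives
$$\bigl\|e^{\mathrm ivz-\beta z^2/2}\bigr\|_{\mathcal F}^2=\bigl(1-|1-\beta|^2\bigr)^{-1/2}\exp\Bigl(\frac{sv^2}{2s-1}\Bigr).\tag{9}$$

**Lemma 6.** *Let $\theta_1,\dots,\theta_d>0$, $0<\epsilon<1$ and $h\ge\max(1,\sum_i2^{-\theta_i})$. Put*
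$$V=\prod_i\max(1,\theta_i^{-1/2}),\qquad M=Ve^{13h/\epsilon}.$$
*There are a function $\chi:\mathbb R^d\to[0,1]$ and a subspace $G\subset\mathcal F$ such that*
$$\|\mathsf e_v\chi\|_{\mathcal F}^2\le Me^{2|v|^2}\ \text{ for all }v,\qquad\dim G\le M,\tag{10}$$
*and, whenever $\sum_i\theta_iz_i^2\le h$,*
$$\chi(z)\ge1-\epsilon,\qquad\operatorname{dist}^2(K(z,\cdot),G)\le\epsilon.\tag{11}$$

*Proof.* Let $J=5h/\epsilon$.

*The function.* Put $\alpha_i=\min(1,\theta_i)$ and $l_i=\lceil\theta_i\rceil$. For independent Poisson variables $P_i$ with means $\alpha_iz_i^2/2$, define
$$\chi(z)=\mathbb P\Bigl(\sum_il_iP_i\le J\Bigr).$$
Since $\alpha_il_i\le2\theta_i$, Markov's inequality gives the first part of (11). By Cauchy's formula for the generating function,
$$\chi(z)=\sum_{0\le j\le J}\frac1{2\pi\mathrm i}\oint_{|w|=1/2}\prod_ie^{-\beta_iz_i^2/2}\,\frac{dw}{w^{j+1}},\qquad\beta_i=\alpha_i(1-w^{l_i}).$$
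On this circle, $\operatorname{Re}(1/\beta_i)\ge2/3$ and
$$1-|1-\beta_i|^2\ge1-|1-\beta_i|\ge\alpha_i(1-2^{-l_i}).$$
Norms multiply over tensor products, and $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. So (9) yields
$$\|\mathsf e_v\chi\|_{\mathcal F}^2\le4^{J+1}Ve^{h+2|v|^2}\le Me^{2|v|^2}.$$

*The subspace.* We use the familiar device from statistical mechanics of bounding the number of low-energy states by a partition function. For each coordinate $i$ we choose an orthonormal basis $(e_{ij})_{j\ge0}$ of the one-dimensional RKHS, with energies $E_{ij}\ge0$. Any such basis satisfies $\sum_je_{ij}(z)^2=1$.

If $\theta_i\ge1$, take the basis $e_{ij}(z)=z^je^{-z^2/2}/\sqrt{j!}$ of [9], with $E_{ij}=\theta_ij$. Then
$$\sum_jE_{ij}e_{ij}(z)^2=\theta_iz^2,\qquad\sum_je^{-E_{ij}}\le\exp(2\cdot2^{-\theta_i}).$$

If $\theta_i<1$, use the feature map $\Phi_z(t)=(2/\pi)^{1/4}e^{-(t-z)^2}$. It identifies the RKHS with $L^2(\mathbb R)$, because translates of a Gaussian span a dense subspace. Take the Hermite eigenbasis of $-\partial_t^2+\theta_it^2$, whose eigenvalues are $E_{ij}=(2j+1)\sqrt{\theta_i}$. Then
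$$\sum_jE_{ij}e_{ij}(z)^2=\int\bigl(\Phi_z'^2+\theta_it^2\Phi_z^2\bigr)\le2+\theta_iz^2,\qquad\sum_je^{-E_{ij}}=\frac1{2\sinh\sqrt{\theta_i}}\le\theta_i^{-1/2}.$$
At most $2h$ coordinates are of this second kind.

Let $G$ be spanned by the tensor products whose total energy is at most $J$. Then
$$\dim G\le e^J\prod_i\sum_je^{-E_{ij}}\le Ve^{J+2h}\le M.$$
The squared coordinates of $K(z,\cdot)$ form a probability distribution with mean energy at most $4h+\sum_i\theta_iz_i^2\le5h$. Markov's inequality gives the second part of (11). ∎

### 3.3 Small balls of curves

**Lemma 7.** *Assume either the hypotheses of Theorem 1 and* (T)*, or those of Theorem 2 with $E=\mathcal H^m$ and $N_n\to\infty$. For each $\epsilon\in(0,1)$ there are $a>0$ and $M_n=o(N_n)$ with the following property. For large $n$, some $\chi_n:\mathcal S_n\to[0,1]$ and $G_n\subset\mathcal F$ satisfy (10) with $M=M_n$, and satisfy (11) at every $z=A_nx$ with $\|x\|_E\le a$.*

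*Proof.* For $E=\mathcal H^m$, take $\chi_n=K(0,\cdot)$, $G_n=\mathbb R\chi_n$ and $M_n=1$, and use Lemma 4(i) and (8).

In the other cases we apply Lemma 6 in the basis of Lemma 5(i). It suffices to find admissible $(\theta_i)$ and $h$ with $M=o(N)$ and $\sum_i\theta_iz_i^2=O(h)\|x\|_E^2$. The constant here may depend on $\epsilon$ and on the constant in (T).

*Case $\rho>1/2$.* Put
$$B=26/\epsilon+p+1,\qquad k=\min\bigl(d,\lfloor B^{-1}\log N\rfloor\bigr),\qquad\theta=e^{2B}N^{-2/k}\le1.$$
Take $\theta_i=\theta(i/k)^{2p}$ for $i\le k$, $\theta_i=i/k$ for $i>k$, and $h=2k$. Then $\sum_i2^{-\theta_i}\le h$, and
$$V=\theta^{-k/2}(k^k/k!)^p\le Ne^{(p-B)k}.$$
Thus $M\le Ne^{-k}=o(N)$. Summing (3) over dyadic blocks, and using $2p-1\ge2$, gives
$$\sum_i\theta_iz_i^2\lesssim(\theta+\mathbb I_{\{k<d\}})\,D^{4m}k^{1-2p}\|x\|_E^2 .$$
If $k<d$, then $\theta\ge e^{-2B}$. Moreover $k\le k_n\lesssim_\epsilon k$. The right side is therefore
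$$\lesssim_\epsilon h\,D^{4m}k_n^{-2p}N^{-2/k_n}\|x\|_E^2,$$
which is $O(h)\|x\|_E^2$ by (T).

*Case $0<\rho\le1/2$.* Take $h=\epsilon\log N/26$ and $\theta_i=\Lambda\max(1,i/D)$, where $\Lambda=\log_2(BD^{1-2\rho})$ and $B\ge2$ is a constant. Comparison with an integral gives
$$\sum_i2^{-\theta_i}\le3D2^{-\Lambda}=3D^{2\rho}/B.$$
By (T), this is at most $h$ if $B$ is large enough. We have $V=1$ and $M=\sqrt N$. Finally, (3) and (T) give $\sum_i\theta_iz_i^2\lesssim\Lambda D^{2\rho}\|x\|_E^2=O(h)\|x\|_E^2$. ∎

### 3.4 Sufficiency in Theorems 1 and 2

Fix a law on $E\times\{-1,1\}$, and let $\phi^*$ be a Bayes rule.

**Step 1: approximation.** We claim that
$$\inf_{g\in\mathcal F}\Bigl\{\frac{\|g\|_{\mathcal F}^2}{N_n}+\frac{\|g\|_\infty}{n^{1/4}}+\mathbb E|g(Z)-\phi^*(X)|\Bigr\}\longrightarrow0.\tag{12}$$
By compactness, it suffices to prove this along subsequences on which the uniform measures on $\tau_n$ converge weakly. Any such limit $\nu$ has full support.

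Fix $\epsilon$, and take $a$ from Lemma 7. Since $E$ is separable, there are disjoint Borel sets $\Omega_1,\dots,\Omega_\ell$ of total probability at least $1-\epsilon$, each contained in a ball of radius $a$ with some centre $y_j$.

The forms $x\mapsto\int t^jx(t)\,\nu(dt)$, $j\ge0$, are continuous and separate the points of the Polish space $E$. They therefore generate its Borel $\sigma$-field. By uniqueness of Fourier transforms, a bounded function orthogonal to every $\exp(\mathrm i\int xw\,d\nu)$, with $w$ a real polynomial, vanishes almost surely. So these exponentials span a dense subspace of $L^1(\mathbb P_X)$. Choose real parts $H_j$ of finite linear combinations of them such that
$$\mathbb E|H_j(X)-\phi^*(X)\mathbb I_{\Omega_j}(X)|\le\epsilon/\ell .$$

In $H_j$, replace each $\int xw\,d\nu$ by $v_n(w)\cdot z$. This defines trigonometric sums $H_{j,n}$ on $\mathcal S_n$ with fixed coefficients and bounded frequencies. By Lemma 4(ii), $H_{j,n}(A_nx)\to H_j(x)$ pointwise and boundedly. In particular, $\sum_jH_{j,n}(Z)$ approximates $\phi^*(X)$ in $L^1$. This part of the argument works for any $a$, which justifies Remark 2.

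Now set
$$g(z)=\sum_{j=1}^\ell H_{j,n}(z)\,\chi_n(z-A_ny_j).\tag{13}$$
Then $\|g\|_\infty=O(1)$, and (10) gives $\|g\|_{\mathcal F}^2=O(M_n)=o(N_n)$. Since $0\le\chi_n\le1$, the error $|g(Z)-\phi^*(X)|$ is at most
$$\sum_j|H_{j,n}(Z)-\phi^*(X)\mathbb I_{\Omega_j}(X)|+\sum_j\mathbb I_{\Omega_j}(X)\bigl(1-\chi_n(Z-A_ny_j)\bigr)+\mathbb I_{\{X\notin\cup_j\Omega_j\}}.$$
Its expectation is at most $3\epsilon+o(1)$, which proves (12).

**Step 2: estimation.** Let $\mathbf K=(K(Z_i,Z_j))_{i,j\le n}$, and let $\kappa_n(\eta)$ be the number of its eigenvalues exceeding $\eta>0$. The sum of the translates of $G_n$ by the $A_ny_j$ has dimension at most $\ell M_n=o(n)$. The mean squared distance from $K(Z,\cdot)$ to this space is at most $2\epsilon$.

Projection onto this space splits $\mathbf K$ into two positive semidefinite matrices, one of rank at most $\ell M_n$ and one of expected trace at most $2\epsilon n$. Hence $\mathbb E\kappa_n(\eta)\le o(n)+2\epsilon n/\eta$. As $\epsilon$ is arbitrary, $\mathbb E\kappa_n(\eta)=o(n)$.

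We clip the decision function, as in [8]. Write $[t]=\max(-1,\min(1,t))$ and
$$\Delta_n=\sup_{\|f\|_{\mathcal F}^2\le nC_n,\ b\in\mathbb R}\Bigl|\frac1n\sum_iY_i[f(Z_i)+b]-\mathbb E\,Y[f(Z)+b]\Bigr|.$$
Given the sample, let $W\subset\mathbb R^n$ be spanned by the constant vector and the eigenvectors of $\mathbf K$ with eigenvalue above $\eta$. Every vector $(f(Z_i)+b)_i$ in the supremum lies within Euclidean distance $\sqrt{\eta nC_n}$ of $W$.

The sign vectors of elements of $W$ form a class of VC dimension at most $\dim W$. Their Rademacher average is thus at most a universal constant times $\sqrt{\dim W/n}$ [1, Section 3]. The same bound holds for the clipped elements of $W$, because $[t]=\frac12\int_{-1}^1\operatorname{Sign}(t-s)\,ds$ and $W$ contains the constants. Symmetrization gives
$$\mathbb E\Delta_n\lesssim\sqrt{\eta C_n}+\sqrt{(1+\mathbb E\kappa_n(\eta))/n}.\tag{14}$$
Since $(C_n)$ is bounded and $\eta$ is arbitrary, $\mathbb E\Delta_n\to0$. Changing one observation changes $\Delta_n$ by at most $2/n$. McDiarmid's inequality and the Borel–Cantelli lemma then give $\Delta_n\to0$ almost surely.

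**Step 3: conclusion.** Choose deterministic functions $g_n$ for which the expression in (12) tends to zero. Then $R(g_n)\to2L^*$. Since $\|g_n\|_\infty\le n^{1/4}$ eventually, Hoeffding's inequality and the Borel–Cantelli lemma give $\hat R(g_n)\to2L^*$ almost surely.

Comparison with $(0,0)$ in (1) gives $\|f_n\|_{\mathcal F}^2\le nC_n$. Comparison with $(g_n,0)$ then gives
$$1-\mathbb E\,Y[f_n(Z)+b_n]\le\hat R(g_n)+\frac{\|g_n\|_{\mathcal F}^2}{nC_n}+\Delta_n\longrightarrow2L^*,$$
where the expectation is over the new observation.

For any $u:E\to[-1,1]$ we have Zhang's inequality [13]:
$$L(\operatorname{Sign}u)-L^*\le\mathbb E\bigl(|\mathbb E(Y\mid X)|\,|u(X)-\phi^*(X)|\bigr)=1-\mathbb E\,Yu(X)-2L^*.$$
Hence $L\phi_n\to L^*$ almost surely. ∎

**Proof of Proposition 3.** After a change of variable, the kernel is $\int K(tz,tz')\,\pi(dt)$. Choose a compact interval $I\subset(0,\infty)$ with $\pi(I)>0$. In Step 1, use balls of radius $a/\max I$, and let $g^t$ be the function (13) with $\chi_n(t\,\cdot)$ in place of $\chi_n$.

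All the bounds of Step 1 hold uniformly in $t\in I$, with the norm $\|g^t\|_t$ taken in the RKHS of $K(t\cdot,t\cdot)$. By Cauchy–Schwarz, the average $\pi(I)^{-1}\int_Ig^t\,\pi(dt)$ has squared norm at most $\sup_{t\in I}\|g^t\|_t^2/\pi(I)$ for the mixed kernel. So (12) holds.

In (14), use $\kappa_n(\eta)\le n/\eta$ with $\eta=C_n^{-1/2}$. Step 3 is unchanged. ∎

## 4 Proofs of inconsistency

In each construction, the SVM ends up predicting the majority class with high probability. For a fixed sample and extreme parameter values, this behaviour was described by Keerthi and Lin [6]. Here a single law must produce it at infinitely many sample sizes, as soon as the threshold is crossed. Let $n_-$ be the number of negative labels in the sample.

### 4.1 Necessity of $N_n\to\infty$

If $N_n\not\to\infty$, then $\|f_n\|_{\mathcal F}^2\le nC_n$ is bounded along a subsequence. Let $\mathbb P(Y=-1)=1/3$, and let $X$ be the constant curve $aY$. Then $A_nX=X$ and $L^*=0$. For small enough $a>0$, we have $|f_n(a)-f_n(-a)|<1$ along the subsequence.

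If $n_-<n/2$, then $f_n(a)+b_n\ge1$, since otherwise increasing $b_n$ would decrease (1). Both curves are then classified as positive, and $L\phi_n=1/3$. This completes the proof of Theorem 2.

From now on we work under the assumptions of Theorem 1, with $N_n\to\infty$.

### 4.2 A criterion for inconsistency

**Lemma 8.** *Let $c_0\ge2$ and $0<q=\mathbb P(Y=-1)\le q_0:=10^{-4}/c_0$. Suppose that, along a subsequence:*

*(i) for those $n$ with $C_n>1$, with probability $1-o(1)$ there is $f\in\mathcal F$ with $\|f\|_{\mathcal F}^2\le c_0n_-$ and $Y_i(f(Z_i)+1)\ge1$ for all $i$;*

*(ii) $\mathbb P(|f(Z)|\ge1/4)\to0$ uniformly over pairs $(f,b)$ with $\|f\|_{\mathcal F}^2\le N$ and $R(f+b)\le1/8$.*

*Then, along this subsequence, $L\phi_n\ge q-o(1)$ with probability at least $1/2-o(1)$.*

*Proof.* Compare with $(0,1)$ if $C_n\le1$, and with the pair $(f,1)$ from (i) otherwise. With probability $1-o(1)$, the minimum of (1) is at most $c_0n_-\min(1,C_n)\le2c_0qN$. Consequently,
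$$\|f_n\|_{\mathcal F}^2\le2c_0qN\le N,\qquad\hat R(f_n+b_n)\le2c_0q.$$
When both labels occur, $|b_n|\le1+\|f_n\|_{\mathcal F}$, since otherwise moving $b_n$ towards zero would decrease (1).

Put $t=\sqrt{2c_0qn}$. The supremum of $(R-\hat R)(f+b)$ over $\|f\|_{\mathcal F}\le t$ and $|b|\le1+t$ is nonnegative. By symmetrization and contraction [1], its mean is at most $2(2t+1)/\sqrt n$. By Markov's inequality, with probability at least $1/2-o(1)$,
$$R(f_n+b_n)\le2c_0q+8\sqrt{2c_0q}+o(1)<1/8.$$

On this event, (ii) applies to $(f_n,b_n)$. If $b_n<1/4$, the positive class alone would contribute $(1-q)/2-o(1)>1/8$ to the risk. So $b_n\ge1/4$, and $\phi_n(X)=1$ with probability $1-o(1)$. ∎

We will also use the following consequence of Schur's test. If $f$ belongs to the RKHS of a bounded kernel $K'$ and $\zeta$ is a random point, then
$$\mathbb Ef(\zeta)^2\le\|f\|_{K'}^2\,\sup_z\mathbb E|K'(\zeta,z)|.\tag{15}$$

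### 4.3 More than half a derivative is missing

Let $\rho>1/2$ and suppose that (T) fails. Pass to a subsequence on which $D^{2m}k_n^{-p}N^{-1/k_n}\to\infty$. In particular $D\to\infty$. Put $k=\max(k_n,\lceil D\rceil)\le d$. Then
$$\omega_kN^{-1/k}\to\infty.\tag{16}$$
Indeed, if $k=k_n$, this follows from $\omega_k\ge D^{2m}k^{-p}/2$. Otherwise $k=\lceil D\rceil>\log N$, and $\omega_kN^{-1/k}\gtrsim D^{\rho-1/2}$.

For each $l\ge1$, choose $a_l>0$, independent of $n$, such that $\|w_u\|_E\le2^{-l-1}$ on $[-a_l,a_l]^k$. Let $u$ be uniform on this cube. By (4) and $k!\ge(k/e)^k$,
$$\sup_z\mathbb E\,e^{-|Tu-z|^2/2}\le\frac{(2\pi)^{k/2}}{(2a_l)^k\prod_i\varsigma_i}\le\Bigl(\frac c{a_l\omega_k}\Bigr)^k$$
for a constant $c$. By (16), we can choose $n_l>n_{l-1}$ at which this is at most $1/(lN)$. Let $W_l$ be the corresponding random curve $w_u$.

Take $Y,W_1,W_2,\dots$ independent, and define
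$$X=Y+\sum_{l\ge1}W_l .$$
The summands range over compact sets with summable radii, so $X$ lies in a compact subset of $E$. Also $\|X-Y\|_\infty\le1/2$, so $L^*=0$. At $n=n_l$, conditioning on everything except $W_l$ gives $\sup_z\mathbb EK(Z,z)\le1/(lN)$. By (15), condition (ii) of Lemma 8 holds.

For condition (i), let $\beta$ minimize
$$\tfrac12\sum_{i,j}\beta_i\beta_jK(Z_i,Z_j)-\sum_i\beta_i$$
over nonnegative vectors indexed by the negative examples. Put $\chi=\sum_i\beta_iK(Z_i,\cdot)\ge0$. The optimality conditions give $\chi(Z_i)\ge1$ at each negative example, with equality if $\beta_i>0$. Thus $\beta_i\le1$ and $\|\chi\|_{\mathcal F}^2=\sum_i\beta_i\le n_-$.

Let $v=v_n(\pi/2)$ be the vector that Lemma 4(ii) associates with the constant function $\pi/2$. Then $Y_i\,v\cdot Z_i\in[\pi/4,3\pi/4]$. The function
$$f(z)=2\sqrt2\,\sin(v\cdot z)\,\chi(z)$$
is therefore at most $-2$ at the negative examples and nonnegative at the positive ones. By (8) and $\beta\ge0$, we have $\|f\|_{\mathcal F}^2\le8e^{|v|^2}n_-$.

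So (i) holds with $c_0=8\sup_ne^{|v_n(\pi/2)|^2}$, which does not depend on the law. Taking $\mathbb P(Y=-1)=q_0$ proves Theorem 1(b) in this case.

### 4.4 At most half a derivative is missing

To obtain the logarithmic factor in (T), we use a different mechanism. Rare curves with random labels force the decision function to be moderate at small radii along random directions. Its norm is then too small for it to stay away from zero at a larger radius, where most of the curves lie.

**Lemma 9.** *Let $J\ge1$ be an integer and $s_i=(2+i/J)\sqrt J$ for $0\le i\le J$. If $g(s)=e^{-s^2/2}P(s)$, where $P$ is a polynomial of degree $<J$, then for every real $b$,*
$$|g(6\sqrt J)|\le e^{-5J}\max_i|g(s_i)+b|.$$

*Proof.* Call the maximum $M$. The $J$-th finite difference of $P+be^{s^2/2}$ on the nodes has modulus at most $2^Je^{9J/2}M$. That of $P$ is zero. That of $e^{s^2/2}$ is at least $2^J$, because the step is $J^{-1/2}$ and the $J$-th derivative is at least $s^J\ge(2\sqrt J)^J$. Hence $|b|\le e^{9J/2}M$ and $|P(s_i)|\le2e^{9J}M$.

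At $6\sqrt J$, the moduli of the Lagrange polynomials sum to at most
$$\sum_{i=0}^J\frac{(4J)^J}{i!\,(J-i)!}\le(8e)^J.$$
So $|g(6\sqrt J)|\le2(8e)^Je^{-9J}M\le e^{-5J}M$. ∎

Let $0<\rho\le1/2$ and suppose that (T) fails. Pass to a subsequence on which
$$D^{2\rho}\log(eD^{1-2\rho})/\log N\to\infty.\tag{17}$$
In particular $D\to\infty$. Put $c_0=16$, $q_0=10^{-4}/16$ and $\epsilon_l=2^{-l}q_0/8$.

**The perturbations.** We construct sample sizes $n_l$ and finitely valued random curves $W_l$ by induction. Let $F$ be the span of the constant function and of all values of $W_1,\dots,W_{l-1}$.

For a candidate $n$, apply Lemma 5(ii) with $k=\lceil D\rceil$. We require that $w_u$ vanish on $\tau_{n_1}\cup\dots\cup\tau_{n_{l-1}}$ and that $Tu\perp A_nF$. These are at most $\ell$ linear conditions on $u$, where $\ell$ does not depend on $n$. Any block of $\ell+1$ coordinates supports a unit vector satisfying them. We thus obtain $k'=\lfloor k/(\ell+1)\rfloor$ such vectors $u^1,\dots,u^{k'}$ with disjoint supports.

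Let $u=\sum_j\xi_ju^j$, with independent uniform signs $\xi_j$. All coordinates of $u$ have modulus at most one. By (4), for large $n$,
$$\|T\|\lesssim D^{\rho-1/2},\qquad|Tu|^2\lesssim D^{2\rho},\qquad\mathbb E|Tu|^2\ge\sum_{i\le k'}\varsigma_i^2\gtrsim_lD^{2\rho}.$$
So the event $|Tu|^2\ge\frac12\mathbb E|Tu|^2$ has probability $\gtrsim_l1$. Let $W_l$ have the law of $w_u/|Tu|$ conditioned on this event. Then $U=A_nW_l$ is a unit vector orthogonal to $A_nF$.

Khintchine's inequality states that $\mathbb E|\sum_j\xi_jy_j|^J\le J^{J/2}|y|^J$. Together with the bounds above, it gives a constant $c_l$, independent of $n$ and of $J\ge1$, such that
$$\|W_l\|_E\le c_lD^{-\rho},\qquad\sup_{|e|=1}\mathbb E|U\cdot e|^J\le\delta:=(c_lJ/D)^{J/2}.\tag{18}$$

Choose $a_l>0$ with $6c_l\sqrt{a_l}\le2^{-l-1}$ and $c_la_l\le1/e$, and set $J=\lfloor a_lD^{2\rho}\rfloor$. Then $\delta\le(eD^{1-2\rho})^{-J/2}$. By (17), we can fix $n_l>n_{l-1}$ at which
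$$N^2\delta\le1/l,\qquad(J+1)e^{-5J}/\epsilon_l\le1/l.\tag{19}$$
Denote this value of $J$ by $J_l$.

**The law.** Let $I_l$ be Bernoulli with parameter $\epsilon_l$. If $I_l=0$, put $S_l=6\sqrt{J_l}$. If $I_l=1$, let $S_l$ be uniform on the nodes of Lemma 9 for $J_l$. Let $\Theta\in\{-1,1\}$ satisfy $\mathbb P(\Theta=-1)=q_0/2$. Take $\Theta$, the pairs $(I_l,S_l)$ and the $W_l$ independent, and define
$$X=\Theta+\sum_{l\ge1}S_lW_l .$$
Put $Y=\Theta$ if all the $I_l$ vanish. Otherwise let $Y$ be an independent uniform sign.

Since $\|S_lW_l\|_E\le2^{-l-1}$, the curve $X$ lies in a compact subset of $E$ and determines $\Theta$. Thus
$$L^*\le q_0/8,\qquad3q_0/8\le q\le5q_0/8.$$
It remains to check the conditions of Lemma 8 along $(n_l)$.

**Splitting the kernel.** At $n=n_l$, the later perturbations vanish on the grid. So $Z=Z^0+S_lU$, where $Z^0\in A_nF$, $U\perp A_nF$, and $Z^0$, $(I_l,S_l)$ and $U$ are independent. For $z,z'\in A_nF$ and unit vectors $u,u'\perp A_nF$,
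$$K(z+su,z'+s'u')=K(z,z')\sum_{j\ge0}e_j(s)e_j(s')(u\cdot u')^j,\qquad e_j(s)=\frac{s^je^{-s^2/2}}{\sqrt{j!}}.$$
Split the series into the terms $j<J$ and $j\ge J$. This gives two positive semidefinite kernels $K_<$ and $K_\ge$ on triples $(z,s,u)$. Since $\sum_je_j(s)^2=1$, Cauchy–Schwarz gives
$$|K_\ge|\le|u\cdot u'|^J.\tag{20}$$

**Condition (i).** Here $C_n>1$, so $N=n$. Each diagonal entry of the sample Gram matrix of $K_\ge$ is the probability that a Poisson variable of mean at least $4J$ is at least $J$. By Chebyshev's inequality, it is at least $1/2$.

By (18)–(20), the sum of the moduli of the off-diagonal entries has expectation at most $1/l$. Hence the least eigenvalue of $\mathbf K$ is at least $1/4$ with probability $1-o(1)$. On that event, the minimal-norm interpolant of the values $Y_i-1$ has squared norm at most $16n_-$, as required.

**Condition (ii).** Let $\|f\|_{\mathcal F}^2\le N$ and $R(f+b)\le1/8$. The splitting of the kernel gives a decomposition
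$$f(z+su)=f_<(z,s,u)+f_\ge(z,s,u),$$
where $\|f_\ge\|_{K_\ge}^2\le N$ and $e^{s^2/2}f_<(z,s,u)$ is a polynomial of degree $<J$ in $s$. By (15) and (18)–(20), for every $s$,
$$\mathbb E|f_\ge(Z^0,s,U)|\le\sqrt{N\delta}\le l^{-1/2}.\tag{21}$$

On the event $\{I_l=1\}$ the label is an independent uniform sign, so a decision value $t$ has conditional hinge risk at least $|t|/2$. Therefore
$$\sum_{i=0}^J\mathbb E|f(Z^0+s_iU)+b|\le\frac{J+1}{4\epsilon_l}.$$
With (21), this gives
$$\mathbb E\max_i|f_<(Z^0,s_i,U)+b|\le(J+1)/\epsilon_l.$$
Lemma 9 and (19) now yield $\mathbb E|f_<(Z^0,6\sqrt J,U)|\le1/l$. Using (21) once more,
$$\mathbb P(|f(Z)|\ge1/4)\le\epsilon_l+4(l^{-1}+l^{-1/2})\longrightarrow0,$$
uniformly in $(f,b)$.

Lemma 8 applies, and $q>L^*$. This completes the proof of Theorem 1. ∎
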